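# Recall Time versus One-Step Error Correction in Associative Memory Networks for Random Patterns

Claude

*Autonomous unpublished manuscript*

Abstract– **We study how many synchronous updates a network of $n$ threshold neurons without hidden units needs to correct worst-case errors in $m$ random patterns. Here $n/\log n\le m\le\alpha_0n$ for a small constant $\alpha_0$. Let $r_q$ be the number of errors that are always corrected in $q$ steps. Up to logarithms, the best possible $r_1$ is $\sqrt n$. We prove that if $r_1\ge\sqrt n/L$ and the cross-talk between neurons is at most $K/\sqrt n$, with $K,L\ge1$, then $r_q\le(KL\log n)^{19}n^{1-2^{-q}}$. If each neuron is learned by minimizing its squared weight norm plus a convex penalty, a bound of the same form holds without the cross-talk assumption. In particular, the maximum-margin network cannot correct a linear number of errors in fewer than $(1-o(1))\log_2\log n$ steps. For Niijima's learning rule we determine every $r_q$ up to logarithmic factors. Conversely, for each fixed $\epsilon\in(0,1/2]$ we construct a network with $r_1\ge n^{1/2-\epsilon}$ that stores a linear number of random patterns and corrects a linear number of errors in a constant number of steps, with constants depending on $\epsilon$. For networks with small cross-talk, $L\ge\log^3n$, and nearly linear load and radius, the two bounds give the optimal recall time $\Theta(\log(\log n/\log L))$.**

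## I. Introduction

Work on associative memories asks how the weights should be learned and which errors the resulting network corrects. The main learning rules are the Hebb rule, the projection rule [7], and the maximum-margin rule of Krauth and Mézard [9] and Gardner [6]. McEliece, Posner, Rodemich and Venkatesh [10] analyzed the correction of random errors under the Hebb rule. Komlós and Paturi [8] proved that, with fewer than $n/(4\log n)$ patterns, this rule corrects a linear number of arbitrary errors in $O(\log\log n)$ synchronous steps. Burshtein [3] also bounded its number of iterations. Other guarantees use hidden units [1], specially designed patterns [4], or higher-order interactions [5].

Niijima [12] learns a two-layer autoassociative network by enlarging the region that is recalled in one step. He then obtains an increasing chain of extended domains of attraction, one for each number of steps, without estimating their sizes. This raises two questions. How fast does the chain grow? Does enlarging its first member also enlarge the later ones?

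We show that the two aims conflict for a broad class of networks. Suppose that the first domain has nearly the largest possible Hamming radius, and that the input to each neuron is nearly uncorrelated with the bits of the other neurons. Then the $q$-step domain has radius at most $n^{1-2^{-q}+o(1)}$. The proof builds a slowly decaying error backwards in time and uses no formula for the weights. It is given in Section II.

Section III shows that the correlation condition is automatic for convex penalty methods. These include the three rules above and those of [12]. For Niijima's final functional we prove a matching lower bound on the radii, which answers the first question.

In Section IV we give up a factor $n^\epsilon$ in the first domain and obtain a network that corrects a linear number of errors in constant time at linear load. It has no hidden units: every neuron holds a prescribed random bit of every pattern. To our knowledge, neither constant-time recall in this setting nor a trade-off between recall time and the first domain was known. Section V states what remains open.

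## II. Extended Domains and a Bound on Their Growth

We consider the map $\varphi$ of $\{\pm1\}^n$ given by

$$\varphi_i(x)=\operatorname{sgn}h_i(x),\qquad h_i(x)=V_i\cdot x-\eta_i,\qquad \operatorname{sgn}0=1. \tag{1}$$

We call $h_i$ the field of neuron $i$. The weights are real, need not be symmetric, and may include self-connections. This is the high-gain limit of the two-layer network of [12], written with states $\pm1$.

The patterns $x^1,\dots,x^m$ are independent and uniform on $\{\pm1\}^n$. Throughout,

$$n/\log n\le m\le\alpha_0n,$$

where $\alpha_0$ is a small absolute constant and $n$ is large. The letters $c,C$ denote positive absolute constants that may change. "With high probability" means with probability tending to one.

We use the inequalities of Hoeffding, Bernstein and Hanson–Wright [13]. We also use [13, Theorem 4.6.1]: if $\Xi$ is a $p\times N$ matrix of independent signs, then with probability at least $1-2\exp(-t^2)$,

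$$\big|\,\|\Xi^\top v\|-\sqrt N\,\big|\le C(\sqrt p+t)\quad\text{for all unit }v\in\mathbb R^p. \tag{2}$$

This remains true if one row consists of ones, as is seen by multiplying the columns by random signs.

Let $X$ be the matrix with rows $x^\nu$, and let $X_j$ be its columns. Put $\omega_{lj}=X_l\cdot X_j/m$ and $\bar x_j=X_j\cdot\mathbf 1/m$. With high probability,

$$|\omega_{lj}|,\ |\bar x_j|\le\tau:=\frac{3\log n}{\sqrt n}\quad(l\ne j),\qquad \frac n2I\preceq XX^\top\preceq2nI. \tag{3}$$

Suppose that the patterns are fixed points. Their extended domains are

$$D^q(x^\nu)=\{x\mid\varphi^q(x)=x^\nu\},\qquad D^1\subset D^2\subset\cdots.$$

Let $r_q$ be the largest integer $r$ such that, for every $\nu$, the domain $D^q(x^\nu)$ contains the Hamming ball of radius $r$ about $x^\nu$.

The margins are $\Delta_i^\nu=x_i^\nu h_i(x^\nu)\ge0$. Their mean over $\nu$ is denoted by $\bar\Delta_i$, and it is positive under (3). We define

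$$\Gamma_{ij}=\frac1m\sum_\nu\big(h_i(x^\nu)-V_{ij}x_j^\nu\big)x_j^\nu=\sum_{l\ne j}V_{il}\omega_{lj}-\eta_i\bar x_j,\qquad \chi=\max_{i\ne j}\frac{|\Gamma_{ij}|}{\bar\Delta_i}. \tag{4}$$

Thus $\Gamma_{ij}$ is the correlation between bit $j$ and the input that neuron $i$ receives from the neurons other than $j$. We call $\chi$ the *cross-talk*. Independent quantities would have correlation about $m^{-1/2}$.

**Theorem 1:** Assume (3), and let $K,L\ge1$. Every network with $r_1\ge\sqrt n/L$ and $\chi\le K/\sqrt n$ satisfies

$$r_q\le(KL\log n)^{19}\,n^{1-2^{-q}}\qquad\text{for all }q\ge1. \tag{5}$$

We first record what one-step correction implies about the weights. Put $b_{ij}^\nu=x_i^\nu V_{ij}x_j^\nu$.

**Lemma 1:** Assume (3). Let $r_1\ge\sqrt n/L$ with $1\le L\le n^{1/4}$, and scale each field so that $\bar\Delta_i=1$. Then there are sets $H_i\ni i$ such that

$$|V_{ij}|\le\frac{6L}{\sqrt n}\quad(j\notin H_i),\qquad |\eta_i|+\sum_{j\in H_i}|V_{ij}|\le CL\log n, \tag{6}$$

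$$\sum_{j\notin H_i}V_{ij}\omega_{ij}\ge\frac13, \tag{7}$$

$$s_i^\nu:=\Delta_i^\nu-2\sum_{j\in H_i}(b_{ij}^\nu)_+\ge\frac{c}{L\log n}\quad\text{for all }\nu. \tag{8}$$

Moreover, every network has $r_1\le18\sqrt n\log n$.

*Proof:* See Appendix. □

*Proof of Theorem 1:* Put $\Lambda=KL\log n$. We may assume $n^{2^{-q}}\ge\Lambda^{19}$, since otherwise (5) is trivial. Then $\Lambda\le n^{1/38}$, and Lemma 1 applies after scaling.

*Choice of a pattern.* By (6), $\|V_i\|+|\eta_i|\le C\Lambda$. By (3), it follows that $m^{-1}\sum_\nu(\Delta_i^\nu)^2\le C\Lambda^3$. Hence some $\nu$ satisfies $\sum_i(\Delta_i^\nu)^2\le\Lambda^4n$. Fix this $\nu$ and omit it from the notation. With $w_i=\Delta_i+\Lambda^2$, we have

$$\sum_iw_i^2\le4\Lambda^4n. \tag{9}$$

*An approximate inverse.* Let $B_{ij}=b_{ij}$ for $j\notin H_i$, and let $B_{ij}=0$ otherwise. Let $R_{lj}=x_l\omega_{lj}x_j$ for $l\ne j$, and let $R_{jj}=0$. Put $Q=BR$, and write $Q'$ for its off-diagonal part. By (7), $Q_{ii}\ge1/3$. For $j\ne i$,

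$$x_ix_jQ_{ij}=\Gamma_{ij}+\eta_i\bar x_j-\sum_{l\in H_i\setminus\{j\}}V_{il}\omega_{lj}.$$

Also $\sum_jb_{ij}=\Delta_i+x_i\eta_i$. Therefore (3) and (6) give

$$|R_{ij}|,\ |Q'_{ij}|\le C\Lambda^2/\sqrt n,\qquad (B\mathbf 1)_i=\Delta_i+O(\Lambda). \tag{10}$$

*Backward construction.* For $0\le t\le q$, put $\delta_t=\Lambda^{12}n^{-2^{t-q}}$. Then

$$1/n\le\delta_t\le\Lambda^{-7},\qquad \delta_{t-1}=\Lambda^6\sqrt{\delta_t}.$$

For $t=q,\dots,0$ we construct a set $E_t$ and a vector $p_t\in[0,2\delta_t]^n$. We require that the vector $\xi_t$ with entries $w_j(\mathbf 1_{E_t}-p_t)_j$ satisfy

$$\|R\xi_t\|_\infty,\ \|Q'\xi_t\|_\infty\le\tfrac12\Lambda^6\sqrt{\delta_t}. \tag{11}$$

Start with $p_q=0$ and $E_q=\{j\}$, where $w_j\le2\Lambda^2$. Such a $j$ exists by (9), and (11) follows from (10).

Given $E_t$ and $p_t$, write $\delta=\delta_{t-1}$ and put

$$\tilde p=\delta\mathbf 1+2R\xi_t.$$

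By (11), $\tilde p\in[0,2\delta]^n$. Obtain $p_{t-1}$ from $\tilde p$ by setting to zero the entries with $w_j>\Lambda^2\sqrt{\delta n}$. By (9) there are at most $4/\delta$ of these. By (6), removing them changes each entry of $B\tilde p$ by at most $48L/\sqrt n$.

Now put each $j$ into $E_{t-1}$ independently with probability $(p_{t-1})_j$. By (9) and (10), each entry of $R\xi_{t-1}$ or $Q'\xi_{t-1}$ is a sum of independent centered terms of modulus at most $C\Lambda^4\sqrt\delta$, with total variance at most $C\Lambda^8\delta$. Bernstein's inequality bounds all these entries by $C\Lambda^5\sqrt\delta$ with high probability. This gives (11) for $t-1$. The same inequality and (6) give

$$\|B(\mathbf 1_{E_{t-1}}-p_{t-1})\|_\infty\le C\Lambda\sqrt\delta$$

with high probability. By Markov's inequality, $|E_{t-1}|\le4\delta n$ with probability at least $1/2$. Fix a set with all these properties. It satisfies

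$$(B\mathbf 1_{E_{t-1}})_i=\delta\Delta_i+2Q_{ii}(\xi_t)_i+O(\Lambda\sqrt\delta). \tag{12}$$

*The orbit.* Flip the bits of the pattern that lie in $E_{t-1}$. The field of neuron $i$, multiplied by its correct bit, becomes

$$F_i=\Delta_i-2\sum_{j\in E_{t-1}\cap H_i}b_{ij}-2(B\mathbf 1_{E_{t-1}})_i.$$

If $i\notin E_t$, then $(\xi_t)_i\le0$. Using (8), (12) and $\Delta_i\le s_i+C\Lambda$, we obtain

$$F_i\ge(1-2\delta)s_i-C\Lambda\sqrt\delta>0.$$

If $i\in E_t$, then $(\xi_t)_i\ge3w_i/4$, and so

$$F_i\le\Delta_i+C\Lambda-w_i<0.$$

One update therefore turns the error set $E_{t-1}$ into exactly $E_t$. Since $E_q$ is not empty,

$$r_q<|E_0|\le4\Lambda^{12}n^{1-2^{-q}}.\qquad □$$

## III. Networks Learned by Penalty Methods

A *convex penalty rule* chooses $V_i$ as the minimizer of

$$J_i(V)=\|V\|^2+\Psi_i(XV). \tag{13}$$

Here $\Psi_i:\mathbb R^m\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and depends on the patterns only through the target bits $X_i$. The thresholds may be chosen in any way.

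A linear $\Psi_i$ gives the Hebb rule, and the constraint $XV=X_i$ gives the projection rule. The maximum-margin rule minimizes $\|V_i\|^2$ under the inequality associative conditions $\Delta_i^\nu\ge1$. This rule and the quadratic and penalty problems of [12] take the form (13) once the threshold is minimized out.

**Theorem 2:** Fix a convex penalty rule. With high probability the following holds. If the learned network has $r_1\ge\sqrt n/L$ with $L\ge1$, then

$$r_q\le(L\log^2n)^{38}\,n^{1-2^{-q}}\qquad\text{for all }q\ge1. \tag{14}$$

The maximum-margin network has $r_1\ge c\sqrt{n/\log n}$ with high probability. For this network, $r_q\ge n/\log n$ therefore requires

$$q\ge\log_2\log n-\log_2\log\log n-C.$$

*Proof:* We leave out one input, in the manner of the cavity method [11] and of stability arguments in learning theory [2]. Assume (3), fix $j\ne i$, and write $V=V_i$. Let $V'$ minimize (13) subject to $V'_j=0$. Let $X'$ be $X$ with column $j$ replaced by zero, so that $X'X'^\top\succeq(n/4)I$.

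We have $V'=X'^\top a$ for some $a$. The vector $u'=XV'$ minimizes $u^\top(X'X'^\top)^{-1}u+\Psi_i(u)$, so $-2a$ is a subgradient of $\Psi_i$ at $u'$. Put $\zeta=a\cdot X_j$. Since $X^\top a=V'+\zeta e_j$,

$$0\ge J_i(V)-J_i(V')\ge\|V-V'\|^2-2\zeta V_j.$$

As $|V_j|\le\|V-V'\|$, this gives $\|V-V'\|\le2|\zeta|$.

The vectors $a$ and $u'$ do not depend on $X_j$. By Hoeffding's inequality, with high probability,

$$|\zeta|\le3\sqrt{\log n}\,\|a\|,\qquad |u'\cdot X_j|\le3\sqrt{\log n}\,\|u'\|$$

for all pairs $i\ne j$. We also have $\|a\|\le2\|V'\|/\sqrt n$. Hence $\|V'\|\le2\|V\|$ and

$$|V_{ij}|\le\|V-V'\|\le C\sqrt{\log n/n}\,\|V_i\|. \tag{15}$$

Consequently

$$|\Gamma_{ij}|=\Big|\frac{X_j\cdot u'+X_j\cdot X(V-V')}{m}-\eta_i\bar x_j-V_{ij}\Big|\le\frac{C\log^{3/2}n}{\sqrt n}\big(\|V_i\|+|\eta_i|\big).$$

If $L>n^{1/4}$, then (14) is trivial. Otherwise (6) gives $\|V_i\|+|\eta_i|\le CL\bar\Delta_i\log n$. Theorem 1 then applies with $K=L\log^3n$ and yields (14).

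For the maximum-margin rule, the vector $X^\top(XX^\top)^{-1}X_i$ is feasible with threshold zero. Thus $\|V_i\|\le\sqrt{2m/n}\le1/5$. An error at $i$ changes $h_i$ by at most $2/5$. By (15), any other error changes it by at most $C\sqrt{\log n/n}$. All margins are at least one, so the bound on $r_1$ follows. The last assertion follows from (14). □

We next show that the exponent in (14) is exact. In our coding, Niijima's final learning problem [12, (16)] is to minimize

$$\|V_i\|^2+\frac1{16}\sum_{\nu:\,x_i^\nu=1}\ \sum_{\mu:\,x_i^\mu=-1}\big(h_i(x^\nu)+h_i(x^\mu)\big)^2 \tag{16}$$

over $V_i,\eta_i$, subject to $\Delta_i^\nu\ge1$ for all $\nu$. We shall see that its solution is close to a projection rule. Let $\Pi$ be the orthogonal projection onto the span of the differences $x^\nu-x^\mu$.

**Lemma 2:** With high probability, for every set $U$ of size $1\le k\le cn$ there is $\beta_U\in[0,4m/n]$ such that

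$$\|\Pi_{UU}-\beta_UI\|\le C\sqrt{(k/n)\log(\mathrm en/k)}.$$

*Proof:* See Appendix. □

**Theorem 3:** With high probability, the network that solves (16) satisfies

$$\frac{c}{\log n}\,n^{1-2^{-q}}\le r_q\le(\log n)^C\,n^{1-2^{-q}}\qquad\text{for all }q\ge1.$$

For each sufficiently small fixed $\rho>0$, the least $q$ with $r_q\ge\lfloor\rho n\rfloor$ is $(1+o(1))\log_2\log n$.

*Proof:* The choice $V_i=e_i$, $\eta_i=0$ is feasible and has value one. At the minimum, the double sum in (16) is therefore at most $16$.

Let $\kappa\ge1$ be the mean field over the patterns with $x_i^\nu=1$, and write $h_i(x^\nu)=\kappa x_i^\nu+y_\nu$. Both classes of patterns have at least $m/3$ members. Jensen's inequality bounds $\sum y_\mu^2$ over the negative class by $48/m$. The same bound holds over the positive class, because the mean minimizes the sum of squared deviations. Hence $\|y\|^2\le96/m$.

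Replacing $V_i$ by $\Pi V_i$ shifts the fields at all patterns equally, and the threshold can absorb this shift. Thus $V_i=\Pi V_i$. The vector $X(V_i-\kappa\Pi e_i)$ differs from $y$ by a multiple of $\mathbf 1$, so (3) gives $\|V_i-\kappa\Pi e_i\|\le2\|y\|/\sqrt n$. For every state $x^\nu+z$, we obtain

$$h_i(x^\nu+z)=\kappa\big(x_i^\nu+(\Pi z)_i\big)+O(m^{-1/2}).$$

Neuron $i$ can therefore be wrong after the update only if $|(\Pi z)_i|\ge1/2$.

We now derive an error recursion of the kind used in [8]. Suppose that there are $k=\delta n$ errors, where $0<\delta\le\rho$. Let $S$ be any set of at most $k$ neurons that are wrong after the update, and put $U=S\cup\operatorname{supp}z$. On $S$, the entries of $(\Pi_{UU}-\beta_UI)z_U$ have modulus at least $1/4$. Since $\|z\|^2=4k$, Lemma 2 gives $|S|\le Ck\delta\log(\mathrm e/\delta)$. This is less than $k$ for small $\rho$, so the bound applies to the whole new error set. The new error rate satisfies

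$$\delta'\le C\delta^2\log(\mathrm e/\delta). \tag{17}$$

In particular, $\delta'\le A\delta^2$ with $A=C\log n$. If $A\delta\le n^{-2^{-q}}$, the rate after $q$ steps is below $1/n$, and hence zero. This proves the lower bound on $r_q$. The upper bound follows from Theorem 2 with $L=C\log n$.

Finally, let $\sigma_t$ be the logarithm of the reciprocal error rate after $t$ steps. For small $\rho$, (17) gives

$$\sigma_{t+1}\ge2\sigma_t(1-\sigma_t^{-1/2})\ge\tfrac32\sigma_t.$$

The product of the factors $1-\sigma_t^{-1/2}$ is then at least $1/2$, so $\sigma_t>2^t$. Thus $\lceil\log_2\log n\rceil$ steps suffice. The upper bound on $r_q$ shows that $(1-o(1))\log_2\log n$ steps are necessary. □

## IV. A Two-layer Network with Fast Recall

For $\log^3n\le L\le\sqrt n$, put

$$T=\Big\lceil\log_2\frac{\log n}{\log L}\Big\rceil.$$

**Theorem 4:** Let $n/\log n\le m\le cn/T$. With high probability there is a network (1) that stores all the patterns and satisfies

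$$r_1\ge\frac{\sqrt n}{L},\qquad \chi\le\frac{C\log n}{\sqrt n},\qquad r_q\ge\frac{cn}{T}\quad\text{for some }q\le CT.$$

In particular, if $L=n^\epsilon$ for a fixed $\epsilon\in(0,1/2]$, the load and the radius can be linear while the recall time is constant.

When many errors are present, the network temporarily represents the pattern by dedicated neurons, as the hidden layers of [1] and [12, Section V] do. It then rewrites the pattern from this representation. The difficulty is that an error detector that ignores $r_1$ errors may be only partly activated, and partial activation would create new errors. We delay the detector's output until the small errors that can cause this have disappeared.

*Blocks.* Fix a small absolute constant $\rho$, and put

$$d=2T,\qquad \ell=\lceil32(d+2)/\rho\rceil,\qquad N=\lfloor n/(\ell+2d+5)\rfloor.$$

Then $N$ is of order $n/T$. We choose $c$ so that $m/N$ is sufficiently small in terms of $\rho$. Take disjoint blocks of $N$ neurons,

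$$Z_1,\dots,Z_\ell,\qquad Y_0,\dots,Y_{d+1},\qquad M_1,\dots,M_{d+1},\qquad G,$$

and $2m$ further neurons $g_\mu^+,g_\mu^-$. Write $Z=\bigcup_jZ_j$, $Y=Y_{d+1}$ and $M=M_{d+1}$.

Let $A$ be a block or the set $Z$. Let $\Xi_A$ have rows $\mathbf 1,x_A^1,\dots,x_A^m$, indexed by $0,\dots,m$. Define the following linear functions of the current state:

$$a(A)=(\Xi_A\Xi_A^\top)^{-1}\Xi_Ax_A,\qquad W_i(A)=\sum_{\mu=1}^mx_i^\mu a_\mu(A).$$

Then $a(A)=e_\nu$ when $x_A=x_A^\nu$, and $a(A)=\pm e_0$ when $x_A=\pm\mathbf 1$.

*Fields.* Let $\gamma=L^{-1/2}$. Let $\pi_0$ be half the probability that a standard normal variable exceeds $3$, and put $\Theta=8\sqrt N/\pi_0$. For $i\in M_1$, let $u_i$ be the projection of an independent $\mathcal N(0,I/N)$ vector onto the kernel of $\Xi_{Y_0}$. Put

$$\lambda_i(x)=\frac1n\sum_{\mu=1}^mx_i^\mu\big(x_{g_\mu^+}-x_{g_\mu^-}\big).$$

The fields are as follows.

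| Neuron $i$ | Field $h_i$ |
|---|---|
| in $Z_{j+1}$, $1\le j<\ell$ | $W_i(Z_j)$ |
| in $Y_0$ | $W_i(Z)$ |
| in $Y_{j+1}$, $0\le j\le d$ | $W_i(Y_j)$ |
| in $M_1$ | $W_i(Y_0)+u_i\cdot x_{Y_0}+1-\gamma$ |
| in $M_{j+1}$, $1\le j\le d$ | $W_i(Y_j)+\Theta a_0(M_j)$ |
| in $G$ | $W_i(Y)-\Theta a_0(M)$ |
| $g_\mu^\pm$ | $W_i(Y)-\Theta a_0(M)\pm2\Theta\big(a_\mu(Y)-a_\mu(M)\big)$ |
| in $Z_1$ | $\lambda_i(x)+\sum_{\mu=1}^m\big(x_i^\mu-\lambda_i(x^\mu)\big)a_\mu(G)$ |
| any other | $W_i(Z_1)$ |

At the pattern $x^\nu$, the field is $x_i^\nu+1-\gamma$ in $M_1$ and $x_i^\nu$ elsewhere. All patterns are therefore fixed points, with margins at least $\gamma$.

Relative to a pattern $x^\nu$, the *error rate* of a set of neurons is the fraction of them that are wrong. The set is *exact* if this rate is zero.

**Lemma 3:** With high probability, the following statements hold for every pattern $x^\nu$ and every state.

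(a) We have $|W_i(A)|\le\sqrt N$. If $A$ has error rate $\delta$, then $\|a(A)-e_\nu\|^2\le8\delta$.

(b) Every weight has modulus at most $C\log n/\sqrt n$.

(c) If $Z$ has error rate $\delta$, then $Y_0$ has rate at most $16\delta$ one step later. Along each link $Z_j\to Z_{j+1}$ or $Y_j\to Y_{j+1}$, a rate $\delta\le\rho$ produces a rate at most $\delta^{3/2}$.

(d) If $Y_0$ has error rate in $[1/L,\rho]$, then $a_0(M_1)\ge\pi_0/4$ one step later.

*Proof:* See Appendix. □

*Proof of Theorem 4:* By (b), any $\lceil\sqrt n/L\rceil$ errors change a field by at most $C\log n/L<\gamma$. This proves the bound on $r_1$. From the values of the fields at the patterns, $\bar\Delta_i\ge1-\tau$ and $|\Gamma_{ij}|\le2\tau+|V_{ij}|$. This proves the bound on $\chi$.

The main step is the following claim.

*Claim: If $Y_0$ has error rate at most $\rho$ at time $t$, then $Z_1$ is exact at time $t+d+3$, whatever the other neurons hold at time $t$.*

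Consider $Y_j$ and $M_j$ at time $t+j$. By (c), each $Y_j$ has rate at most $\rho$. There are two cases.

- Suppose that the rate of $Y_0$ is at least $1/L$. By (d), $\Theta a_0(M_1)\ge2\sqrt N$. By (a), the blocks $M_2,\dots,M_{d+1}$ successively take the state $\mathbf 1$.
- Suppose that the rate is below $1/L$. Since $(3/2)^d>2^T$, part (c) shows that $Y_d$ and $Y$ are exact. The fields that determine $M$ are then $x_i^\nu+\theta$, with the same $\theta$ for all $i\in M$. Thus $M$ is exact or has one of the states $\pm\mathbf 1$.

At time $t+d+1$, therefore, either $Y$ and $M$ are both exact, or $M$ has the state $s\mathbf 1$ for a sign $s$.

If both are exact, then $G$ and all $g_\mu^\pm$ become exact in one step, and $Z_1$ in the next.

Otherwise, $G$ takes the state $-s\mathbf 1$. By (a), the field of $g_\mu^\pm$ divided by $\Theta$ differs from $-s\pm2\cdot\mathbf 1_{\{\mu=\nu\}}$ by at most $\pi_0/8+2\sqrt{8\rho}<1$. Hence $g_\nu^+$ becomes $1$, $g_\nu^-$ becomes $-1$, and the two neurons of every other pair agree. The field of $i\in Z_1$ is then exactly $2x_i^\nu/n$. This proves the claim.

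Now start with at most $\rho N/32$ errors, so that every block has rate at most $\rho/32$. We show by induction that $Y_0$ always has rate at most $\rho$. Assume this up to time $t$. By the claim, $Z_1$ is exact at all times from $d+3$ to $t$.

The state of $Z_j$ at time $t$ descends along the links from $Z_{j-t}$ at time $0$ if $j>t$. Otherwise it descends from $Z_1$ at time $t-j+1$. By (c), its rate is at most $\rho/32$ unless $1\le t-j+1\le d+2$. The rate of $Z$ is thus at most

$$\frac{\rho}{32}+\frac{d+2}{\ell}\le\frac{\rho}{16},$$

and (c) completes the induction.

It follows that $Z_1$ is exact from time $d+3$ on, and that all of $Z$ is exact from time $\ell+d+2$ on. Exactness then passes to $Y_0$, to the pairs $(Y_j,M_j)$ in order, and finally to $G$ and the neurons $g_\mu^\pm$. The remaining neurons read only $Z_1$. The state therefore equals $x^\nu$ at time $\ell+2d+5\le CT$. □

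Theorems 1 and 4 together determine the optimal recall time up to a constant factor.

**Theorem 5:** Let $\log^3n\le L\le\sqrt n$ and $n/\log n\le m\le cn/T$. Consider all networks with $r_1\ge\sqrt n/L$ and $\chi\le L/\sqrt n$. With high probability, the least $q$ for which one of them has $r_q\ge n/\log n$ satisfies

$$\max(1,T-7)\le q\le CT.$$

*Proof:* Theorem 4 gives the upper bound. If $r_q\ge n/\log n$, Theorem 1 with $K=L$ gives $n^{2^{-q}}\le L^{58}$. This implies the lower bound. □

## V. Concluding Remarks

The extended domains of Niijima's network have Hamming radii $n^{1-2^{-q}}$, up to logarithmic factors. No convex penalty rule with a nearly optimal first domain improves these exponents. A first domain that is smaller by any fixed power of $n$, however, is compatible with constant-time recall at linear load. Enlarging the one-step domain and shortening worst-case recall are thus different learning objectives.

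The results concern random patterns, small load and synchronous updates. The network of Section IV is asymmetric, and its constants are large. For the plain maximum-margin rule and $q\ge2$, we bounded the growth of the domains only from above.

We have not removed the factor $K$ from Theorem 1 for arbitrary weights. It remains open whether a network with strong cross-talk can combine $r_1=n^{1/2-o(1)}$ with constant-time correction of a linear number of errors.

## Appendix

*Proof of Lemma 1:* Flipping only those bits of a set $E$ for which $b_{ij}^\nu>0$ shows that

$$2\sum_{j\in E}(b_{ij}^\nu)_+\le\Delta_i^\nu\qquad\text{whenever }|E|\le r_1. \tag{A1}$$

Average (A1) over $\nu$. For $j\ne i$, the mean of $(b_{ij}^\nu)_+$ is at least $(1-\tau)|V_{ij}|/2$. Hence any $r_1$ off-diagonal weights of a row have total modulus at most $2$. Taking $E=\{i\}$ gives $V_{ii}\le1/2$.

Put $r=\lfloor\sqrt n/(2L)\rfloor$. Let $H_i$ consist of $i$ and the indices of the $r-1$ off-diagonal weights of largest modulus. Outside $H_i$, we have $|V_{ij}|\le2/r\le6L/\sqrt n$. In particular, $\tau\sum_{j\ne i}|V_{ij}|\le CL\log n$.

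The mean of $|h_i(x^\nu)|$ is one. Therefore

$$\Big|\sum_jV_{ij}\bar x_j-\eta_i\Big|\le1,\qquad V_{ii}+\sum_{j\ne i}V_{ij}\omega_{ij}-\eta_i\bar x_i=1. \tag{A2}$$

Together these give $(1-\tau)(|\eta_i|+|V_{ii}|)\le CL\log n$, which completes (6). The second relation in (A2) now gives

$$\sum_{j\notin H_i}V_{ij}\omega_{ij}\ge\tfrac12-C\tau L\log n\ge\tfrac13.$$

This is (7). It implies $\sum_{j\notin H_i}|V_{ij}|\ge1/(3\tau)$.

Since $\sum_jb_{ij}^\nu=\Delta_i^\nu+x_i^\nu\eta_i$, we also have $\sum_{j\notin H_i}b_{ij}^\nu\ge-CL\log n$. Adding the last two bounds gives

$$\sum_{j\notin H_i}(b_{ij}^\nu)_+\ge c\sqrt n/\log n.$$

The $r$ largest terms carry at least a fraction $r/n$ of this sum. Applying (A1) to their indices together with $H_i$ proves (8).

Finally, if $r_1\ge\sqrt n$, take $L=1$ above. The $r_1$ largest off-diagonal weights have total modulus at least $r_1/(3\tau n)$ and at most $2$. Hence $r_1\le6\tau n$. □

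*Proof of Lemma 2:* Let the rows of $O$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^m$. Then $\Pi$ projects onto the row space of $OX$. Put

$$S=OX_{U^c}X_{U^c}^\top O^\top,\qquad P=O^\top S^{-1}O,\qquad F=X_U^\top PX_U.$$

By (2) and a union bound, $S\succeq(n/4)I$ for all $|U|\le cn$ with high probability. The Woodbury identity gives $\Pi_{UU}=I-(I+F)^{-1}$.

Condition on $X_{U^c}$ with $S\succeq(n/4)I$. Then $\|P\|\le4/n$, $\|P\|_F^2\le16/n$, and $b:=\operatorname{tr}P\le4m/n$. For a unit vector $v$, the entries of $X_Uv$ are independent, centered, of variance one, and uniformly subgaussian. The Hanson–Wright inequality gives

$$\Pr(|v^\top Fv-b|>t)\le2\exp(-cnt^2)\qquad(0<t\le1).$$

Take $t=C\sqrt{(k/n)\log(\mathrm en/k)}$. Apply a union bound over a $1/4$-net of size $9^k$, over the sets $U$, and over $k$. It shows that $\|F-bI\|\le2t$ for all $U$ with high probability. The resolvent identity then proves the lemma with $\beta_U=b/(1+b)$. □

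*Proof of Lemma 3:* By (2), with high probability all the matrices $\Xi=\Xi_A$ satisfy

$$\big\|\,|A|^{-1}\Xi\Xi^\top-I\,\big\|\le\rho. \tag{A3}$$

(a) By (A3), $\|(\Xi\Xi^\top)^{-1}\Xi\|^2\le2/|A|$. This gives $\|a(A)-e_\nu\|^2\le8\delta$. It also gives $\|a(A)\|^2\le2$, so $|W_i(A)|\le\sqrt{2m}\le\sqrt N$.

(b) Apart from $u_i$ and $\lambda_i$, the weights from a set $A$ to a neuron have the form $\Xi^\top(\Xi\Xi^\top)^{-1}v$. Here $\|v\|\le C\sqrt N$, and $v$ is independent of $\Xi_A$.

Let $\Xi_j$ be a column, and put $S=\Xi\Xi^\top-\Xi_j\Xi_j^\top$. Then $S\succeq(N/2)I$. The corresponding weight equals

$$\frac{\Xi_j^\top S^{-1}v}{1+\Xi_j^\top S^{-1}\Xi_j}.$$

The vector $S^{-1}v$ does not depend on $\Xi_j$. Hoeffding's inequality therefore bounds all these weights by $C\sqrt{\log n/N}$ with high probability. The same bound holds for the entries of $u_i$, which are centered normal variables of variance at most $1/N$. The weights in $\lambda_i$ have modulus $1/n$. Since $N\ge n/\log n$, (b) follows.

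(c) By (A3) for $Y_0$ and part (a),

$$\sum_{i\in Y_0}\big(W_i(Z)-x_i^\nu\big)^2\le16\delta N.$$

Each wrong neuron contributes at least one to this sum, which proves the first assertion.

For a link, condition on the patterns in its source block. Fix $z\in\{0,\pm2\}^N$ with $\delta N\ge1$ nonzero entries. Put $y=(\Xi\Xi^\top)^{-1}\Xi z$, so that $\|y\|^2\le8\delta$. A target neuron can be wrong only if $|\sum_{\mu\ge1}x_i^\mu y_\mu|\ge1$. These events are independent over $i$, and each has probability at most $2\exp(-1/(16\delta))$.

For small $\rho$, the probability that at least $s=\lceil\delta^{3/2}N\rceil$ of them occur is at most

$$\Big(2\mathrm e\,\delta^{-3/2}\exp\big(-1/(16\delta)\big)\Big)^s\le\exp(-\sqrt\delta N/32).$$

There are at most $(2\mathrm e/\delta)^{\delta N}\le\exp(\sqrt\delta N/64)$ vectors $z$ of this size. Since $\sqrt\delta N\ge\sqrt N$, a union bound over all sizes and links proves the second assertion. The case $\delta=0$ is immediate.

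(d) Let $\Xi=\Xi_{Y_0}$. By (2) and a union bound, with high probability every submatrix of at most $\rho N$ columns has norm at most $\sqrt N/2$. Together with (A3), this shows that a vector supported on so few columns keeps at least half of its squared norm when projected onto $\ker\Xi$. Condition on such a $\Xi$.

Fix $\nu$ and an error vector $z$ of rate $\delta\in[\gamma^2,\rho]$, and define $y$ as in (c). The fields in $M_1$ are the independent variables

$$x_i^\nu+1-\gamma+\zeta_i,\qquad \zeta_i=\sum_{\mu\ge1}x_i^\mu y_\mu+u_i\cdot z,$$

where $u_i\cdot z$ is centered normal with variance in $[2\delta,4\delta]$.

Given $x_i^\nu=1$, we have $\mathbb E\zeta_i^2\le12\rho$, so the output is $1$ with probability at least $1-12\rho$. Given $x_i^\nu=-1$, the output is $1$ whenever

$$\sum_{\mu\ne0,\nu}x_i^\mu y_\mu\ge0\qquad\text{and}\qquad u_i\cdot z\ge(1+\sqrt8)\sqrt\delta.$$

This has probability at least $\pi_0$. The expected output is therefore at least $\pi_0-12\rho\ge3\pi_0/4$.

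By Hoeffding's inequality, the mean state of $M_1$ is at least $\pi_0/2$, except with probability $\exp(-\pi_0^2N/32)$. For small $\rho$, this permits a union bound over all patterns and all error sets of size at most $\rho N$. Finally, (A3) for $M_1$ shows that $a_0(M_1)$ differs from the mean state by at most $2\rho\le\pi_0/4$. □

## References

[1] E.B. Baum, J. Moody, and F. Wilczek, "Internal representations for associative memory", *Biological Cybernetics*, vol. 59, pp. 217-228, 1988.

[2] O. Bousquet and A. Elisseeff, "Stability and generalization", *Journal of Machine Learning Research*, vol. 2, pp. 499-526, 2002.

[3] D. Burshtein, "Nondirect convergence radius and number of iterations of the Hopfield associative memory", *IEEE Trans. Inform. Theory*, vol. 40, pp. 838-847, 1994.

[4] R. Chaudhuri and I. Fiete, "Associative content-addressable networks with exponentially many robust stable states", arXiv:1704.02019, 2017.

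[5] M. Gaikwad, "Algorithmic analysis of dense associative memory: finite-size guarantees and adversarial robustness", arXiv:2604.12811, 2026.

[6] E. Gardner, "The space of interactions in neural network models", *J. Phys. A*, vol. 21, pp. 257-270, 1988.

[7] I. Kanter and H. Sompolinsky, "Associative recall of memory without errors", *Phys. Rev. A*, vol. 35, pp. 380-392, 1987.

[8] J. Komlós and R. Paturi, "Convergence results in an associative memory model", *Neural Networks*, vol. 1, pp. 239-250, 1988.

[9] W. Krauth and M. Mézard, "Learning algorithms with optimal stability in neural networks", *J. Phys. A*, vol. 20, pp. L745-L752, 1987.

[10] R.J. McEliece, E.C. Posner, E.R. Rodemich, and S.S. Venkatesh, "The capacity of the Hopfield associative memory", *IEEE Trans. Inform. Theory*, vol. 33, pp. 461-482, 1987.

[11] M. Mézard, "The space of interactions in neural networks: Gardner's computation with the cavity method", *J. Phys. A*, vol. 22, pp. 2181-2190, 1989.

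[12] K. Niijima, "Learning of associative memory networks by penalty methods", RIFIS Technical Report RIFIS-TR-CS-113, Kyushu University, 1995.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge: Cambridge University Press, 2018.
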